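# A short proof of the exactness of mean-field equations for open Dicke models, with a finite-size bound for pattern overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open multimode Dicke models describe large spins coupled to finitely many lossy bosonic modes. Carollo and Lesanovsky showed that if the mean-square deviation from the mean-field trajectory vanishes initially in the thermodynamic limit, then it vanishes at every finite time. We give a short proof of this theorem under the same hypotheses. Conservation of the spin lengths makes the spin part of the deviation linear in the spin operators, up to constants of motion. The theorem then follows from one exact identity and one Cauchy–Schwarz estimate, also when loss rates vanish. For equally large spin ensembles and Bloch vectors in the unit ball, the same identity bounds the exponential growth rate of the deviation by $2\sqrt2\,|g_0|$, where $g_0$ is the spin-boson coupling.

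---

The Dicke model is a standard description of atoms interacting collectively with light, and its dissipative dynamics is usually studied through mean-field equations. Rigorous derivations of such equations go back to work on laser models [1,2]. A derivation for cavity systems, based on a hierarchy of reduced density matrices, was given in Ref. [3].

The simplest proof known to us for open multimode Dicke models is due to Carollo and Lesanovsky [4]. Inspired by Pickl's counting method [5] (see Ref. [6] for quantized fields), they introduce a quadratic error function and control it with Gronwall's lemma. Their proof rests on four lemmas and treats each spin component separately. This produces products of three operators, as well as terms proportional to the classical field, for which an a priori bound must be derived. The approach has been extended to other collective systems [7,8] and underlies recent results on correlated initial states [9]. Other recent work on Lindblad mean-field limits concerns bounded two-body interactions [10,11].

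In this paper, we prove the theorem of Ref. [4] without those estimates. As there, the number of modes is fixed, boson loss is the only dissipation, and the initial error is assumed to vanish in the thermodynamic limit. We keep the error function, the treatment of its bosonic part, and the final Gronwall step. What changes is that we *expand the square before differentiating*. In

$$
(\mathbf m^N-\mathbf m)^2=(\mathbf m^N)^2+|\mathbf m|^2-2\,\mathbf m\cdot\mathbf m^N ,
$$

where $\mathbf m^N$ is a quantum magnetization and $\mathbf m$ its mean-field value, the first two terms are conserved. The whole spin calculation thus reduces to differentiating one scalar product.

Expanding a squared distance in this way is the classical device of weak–strong uniqueness proofs in fluid dynamics [12]. Expressing spin fluctuations through the total spin is also familiar (see, e.g., Ref. [13]), and for $|\mathbf m|=1$ the operator $(1-\mathbf m\cdot\mathbf m^N)/2$ is Pickl's counting operator. Our contribution is to show that these ideas remove the main estimate from the proof of Ref. [4], for all initial states admitted there.

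**Open multimode Dicke models.—** We use the large-spin form of the model, in which the theorem of Ref. [4] is stated. There are $M$ bosonic modes, with $[a_\mu,a_\nu^\dagger]=\delta_{\mu\nu}$ and $n_\mu=a_\mu^\dagger a_\mu$, and $K=2^{M-1}$ ensembles of $N$ two-level systems each. For $b=x,y,z$, let $S_{b,k}$ be the sum of the Pauli matrices $\sigma_b$ over the $k$-th ensemble, so that $[S_{x,k},S_{y,k}]=2iS_{z,k}$ and cyclically. The Hamiltonian is

$$
H_N=\Omega\sum_k S_{x,k}+\sum_\mu\Omega_\mu n_\mu+\frac{g}{\sqrt N}\sum_{\mu,k}f_{\mu,k}\,(a_\mu+a_\mu^\dagger)\,S_{z,k},
$$

with real parameters and $g=g_0/\sqrt K$. The columns of the matrix $f$ are the $K$ vectors in $\{\pm1\}^M$ whose first entry is $+1$. Its rows are the stored patterns. With loss rates $\kappa_\mu\ge0$, the Lindblad generator is

$$
\mathcal L_N[X]=i[H_N,X]+\sum_\mu\kappa_\mu\Big(a_\mu^\dagger Xa_\mu-\tfrac12\{n_\mu,X\}\Big).
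$$

Multiplying out both sides verifies the standard product rule

$$
\mathcal L_N[XY]=\mathcal L_N[X]\,Y+X\,\mathcal L_N[Y]+\sum_\mu\kappa_\mu[a_\mu^\dagger,X][Y,a_\mu]. \tag{1}
$$

The state $\omega_t$, given by a density matrix, obeys the master equation

$$
\dot\omega_t(X)=\omega_t(\mathcal L_N[X]). \tag{2}
$$

Like Ref. [4], we apply Eq. (2) to spin operators and to $a_\mu$, $a_\mu^\dagger$ and $n_\mu$. That reference takes this use of unbounded operators for granted. For completeness, the Supplemental Material justifies it whenever the initial mean boson number is finite.

**Mean-field dynamics.—** The macroscopic operators are $\mathbf m_k^N=(S_{x,k},S_{y,k},S_{z,k})/N$ and $\alpha_{\mu,N}=a_\mu/\sqrt N$. The commutation relations give

$$
\begin{aligned}
\mathcal L_N[\mathbf m_k^N]&=\mathbf B_k^N\times\mathbf m_k^N,\\
\mathcal L_N[\alpha_{\mu,N}]&=-\Big(i\Omega_\mu+\frac{\kappa_\mu}{2}\Big)\alpha_{\mu,N}-ig\sum_kf_{\mu,k}\,m_{z,k}^N,
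\end{aligned}\tag{3}
$$

where the field

$$
\mathbf B_k^N=2\Omega\,\mathbf e_x+2g\sum_\mu f_{\mu,k}\big(\alpha_{\mu,N}+\alpha_{\mu,N}^\dagger\big)\,\mathbf e_z
$$

commutes with all spin operators. The mean-field equations are the same equations for $\mathbf m_k(t)\in\mathbb R^3$ and $\alpha_\mu(t)\in\mathbb C$,

$$
\begin{aligned}
\dot{\mathbf m}_k&=\mathbf B_k\times\mathbf m_k,\\
\dot\alpha_\mu&=-\Big(i\Omega_\mu+\frac{\kappa_\mu}{2}\Big)\alpha_\mu-ig\sum_kf_{\mu,k}\,m_{z,k},
\end{aligned}\tag{4}
$$

where $\mathbf B_k$ is $\mathbf B_k^N$ with $\alpha_\mu$ in place of $\alpha_{\mu,N}$. The first equation conserves $|\mathbf m_k|$ and the second is linear, so solutions exist for all times.

Fix a solution, independent of $N$, and set

$$
\mathbf E_k=\mathbf m_k^N-\mathbf m_k(t),\qquad A_\mu=\alpha_{\mu,N}-\alpha_\mu(t).
$$

With $\mathbf E_k^2=\sum_bE_{b,k}^2$, the error function of Ref. [4] is

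$$
\mathcal E_N(t)=\sum_k\omega_t(\mathbf E_k^2)+\sum_\mu\omega_t\big(A_\mu^\dagger A_\mu+A_\mu A_\mu^\dagger\big). \tag{5}
$$

It is finite exactly when the mean boson number is finite. Both $|\omega_t(E_{b,k})|^2$ and $|\omega_t(A_\mu)|^2$ are at most $\mathcal E_N(t)$. Hence $\mathcal E_N(t)\to0$ implies $\omega_t(\mathbf m_k^N)\to\mathbf m_k(t)$ and $\omega_t(\alpha_{\mu,N})\to\alpha_\mu(t)$.

**Theorem.** *For the model and the mean-field solution above, there is a constant $C$, independent of $N$ and $t$, such that every initial state with $\mathcal E_N(0)<\infty$ satisfies*

$$
\mathcal E_N(t)\le e^{Ct}\,\mathcal E_N(0)\qquad(t\ge0). \tag{6}
$$

*In particular, if $\mathcal E_N(0)\to0$ as $N\to\infty$, then $\mathcal E_N(t)\to0$ for every finite $t\ge0$.*

*Proof.* Write $D=\partial_t+\mathcal L_N$, so that $\frac{d}{dt}\omega_t(X)=\omega_t(D[X])$ for operators $X$ with time-dependent coefficients.

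The squared total spin $(\mathbf m_k^N)^2$ commutes with all collective spin operators and with the bosons, so $\mathcal L_N$ annihilates it. Since $|\mathbf m_k|^2$ is constant too, only the cross term of $\mathbf E_k^2$ contributes to $D[\mathbf E_k^2]$:

$$
\begin{aligned}
D[\mathbf E_k^2]&=-2(\mathbf B_k\times\mathbf m_k)\cdot\mathbf m_k^N-2\,\mathbf m_k\cdot(\mathbf B_k^N\times\mathbf m_k^N)\\
&=2(\mathbf B_k^N-\mathbf B_k)\cdot(\mathbf m_k\times\mathbf m_k^N)\\
&=4g\sum_\mu f_{\mu,k}\,(A_\mu+A_\mu^\dagger)\,W_k .
\end{aligned}\tag{7}
$$

Here $W_k=m_{x,k}E_{y,k}-m_{y,k}E_{x,k}$ is the $z$-component of $\mathbf m_k\times\mathbf m_k^N=\mathbf m_k\times\mathbf E_k$.

For the bosons, subtracting Eq. (4) from Eq. (3) gives $D[A_\mu]=-(i\Omega_\mu+\kappa_\mu/2)A_\mu-ig\sum_kf_{\mu,k}E_{z,k}$. Since $[A_\mu,a_\nu]=0$, Eq. (1) yields

$$
\begin{aligned}
D[A_\mu^\dagger A_\mu]&=D[A_\mu]^\dagger A_\mu+A_\mu^\dagger D[A_\mu]\\
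&=-\kappa_\mu A_\mu^\dagger A_\mu+ig\sum_kf_{\mu,k}\,(A_\mu-A_\mu^\dagger)\,E_{z,k}.
\end{aligned}\tag{8}
$$

Because $A_\mu A_\mu^\dagger=A_\mu^\dagger A_\mu+1/N$, Eqs. (7) and (8) add up to the exact identity

$$
\dot{\mathcal E}_N=-2\sum_\mu\kappa_\mu\,\omega_t(A_\mu^\dagger A_\mu)+4g\sum_{\mu,k}f_{\mu,k}\,\mathrm{Re}\,\omega_t\big((2W_k+iE_{z,k})A_\mu\big). \tag{9}
$$

The loss term is nonpositive. The other term is a linear combination of the numbers $\omega_t(E_{b,k}A_\mu)$ and their conjugates, and by Cauchy–Schwarz

$$
|\omega_t(E_{b,k}A_\mu)|\le\sqrt{\omega_t(E_{b,k}^2)\,\omega_t(A_\mu^\dagger A_\mu)}\le\mathcal E_N .
$$

Thus $\dot{\mathcal E}_N\le C\mathcal E_N$ with $C=4|g|\sum_{\mu,k}|f_{\mu,k}|\,\big(1+4|\mathbf m_k(0)|\big)$. So $e^{-Ct}\mathcal E_N(t)$ is nonincreasing, which proves Eq. (6). ∎

**Finite-size bound for pattern overlaps.—** The proof of the theorem is complete. We now show that Eq. (9) also gives a much smaller rate, once we use the orthogonality of the patterns,

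$$
\sum_kf_{\mu,k}f_{\nu,k}=K\delta_{\mu\nu}. \tag{10}
$$

To check this for $\mu<\nu$, note that flipping the $\nu$-th entry permutes the columns of $f$ and reverses the sign of the sum.

**Corollary.** *If $|\mathbf m_k(0)|\le1$ for all $k$, then Eq. (6) holds with $C=2\sqrt2\,|g_0|$.*

The hypothesis is automatic when $\mathcal E_N(0)\to0$, because $\omega_0(\mathbf m_k^N)$ is an average of Bloch vectors.

*Proof.* Define the Hermitian operators

$$
Q_k=\frac{1}{\sqrt{2K}}\sum_\mu f_{\mu,k}(A_\mu+A_\mu^\dagger),\qquad
P_k=\frac{i}{\sqrt{2K}}\sum_\mu f_{\mu,k}(A_\mu-A_\mu^\dagger).
$$

By Eq. (10), $\mathcal E_N=\sum_k\omega_t(\mathbf E_k^2+Q_k^2+P_k^2)$. We drop the loss term in Eq. (9) and use $\pm2XY\le X^2+Y^2$ for commuting Hermitian operators:

$$
\dot{\mathcal E}_N\le\sqrt2\,g_0\sum_k\omega_t\big(4Q_kW_k+2P_kE_{z,k}\big)
\le2\sqrt2\,|g_0|\sum_k\omega_t\big(Q_k^2+P_k^2+W_k^2+E_{z,k}^2\big).
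$$

The identity

$$
W_k^2+(m_{x,k}E_{x,k}+m_{y,k}E_{y,k})^2=(m_{x,k}^2+m_{y,k}^2)(E_{x,k}^2+E_{y,k}^2)
$$

shows that $W_k^2\le E_{x,k}^2+E_{y,k}^2$. Therefore $\dot{\mathcal E}_N\le2\sqrt2\,|g_0|\,\mathcal E_N$. ∎

This rate does not depend on the frequencies, the loss rates, the initial field or the number of modes. For comparison, the rate obtained in Ref. [4] contains a term proportional to $M2^Mg_0^2/\min_\mu\kappa_\mu$.

Pattern retrieval is measured by the overlaps $\xi_\mu^N=K^{-1}\sum_kf_{\mu,k}m_{z,k}^N$, whose mean-field values are $\xi_\mu=K^{-1}\sum_kf_{\mu,k}m_{z,k}$. Take a product initial state in which each spin of ensemble $k$ has Bloch vector $\mathbf m_k(0)$ and mode $\mu$ is coherent with amplitude $\sqrt N\alpha_\mu(0)$. Then

$$
N\mathcal E_N(0)=\sum_k\big(3-|\mathbf m_k(0)|^2\big)+M\le4K .
$$

The operators $E_{z,k}$ commute with one another, so Eq. (10), Bessel's inequality and the corollary give

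$$
\sum_\mu\omega_t\Big(\big[\xi_\mu^N-\xi_\mu(t)\big]^2\Big)\le\frac{\mathcal E_N(t)}{K}\le\frac4N\,e^{2\sqrt2\,|g_0|t}.
$$

For these states, the overlaps thus follow the mean-field prediction as $N\to\infty$ throughout the window $2\sqrt2\,|g_0|\,t\le\theta\ln N$, for any fixed $0<\theta<1$.

**Discussion.—** We have derived the theorem of Ref. [4] from the identity (9). The saving has a simple origin. The classical field rotates the quantum and the classical spin together, which changes the individual errors $E_{b,k}^2$ but not their sum. Estimating the components one by one requires control of this field. In Eq. (7) only the difference $\mathbf B_k^N-\mathbf B_k$ remains, multiplied by a single spin error with scalar coefficients. No field bound and no estimate for products of three operators enter the argument. This is also why it applies when some $\kappa_\mu$ vanish.

The proof of the theorem uses neither purity, permutation symmetry nor a product form of the state. It also applies unchanged to any fixed real matrix $f$ and to ensembles of unequal sizes, with $N$ as a common scaling parameter. It does use the conservation of each total spin. We therefore make no claim about single-spin dissipation, which Ref. [4] mentions as a possible extension of its theorem.

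---

# SUPPLEMENTAL MATERIAL

## The master equation for unbounded operators

This section justifies, by a standard cutoff argument, the use of Eq. (2) that is common to our proof and to Ref. [4]. Here $N$ is fixed. The constants $c$ may depend on $N$, and they do not enter the main text.

Let $\mathcal N=\sum_\mu n_\mu$, and let $\Pi_j$ project onto the finite-dimensional eigenspace $\mathcal N=j$. Operator identities are understood on vectors with finitely many bosons. Call $X$ *finite* if only finitely many blocks $\Pi_iX\Pi_j$ are nonzero. In that case $\mathcal L_N[X]$ is finite too. Read entry by entry in the number basis, the master equation says that

$$
\omega_t(X)=\omega_0(X)+\int_0^t\omega_s(\mathcal L_N[X])\,ds \tag{S1}
$$

for finite $X$. By normalization, this also holds for $X=1$.

**Lemma.** *Let $\omega_t$, $t\ge0$, be given by density matrices and satisfy Eq. (S1) for finite $X$. If $\omega_0(\mathcal N)<\infty$, then $\omega_t(\mathcal N)$ is bounded on bounded time intervals, and Eq. (S1) holds for every spin operator and for $a_\mu$, $a_\mu^\dagger$ and $n_\mu$.*

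*Proof.* For integers $r\ge1$, set $\chi_r=\max(1-\mathcal N/r,0)$ and $\Theta_r=\sum_{j\le r}\Pi_j$. Write the interaction Hamiltonian as $V+V^\dagger$, where $V=gN^{-1/2}\sum_{\mu,k}f_{\mu,k}a_\mu S_{z,k}$ satisfies $V^\dagger V\le c\,\mathcal N$. Since $a_\mu$ lowers $\mathcal N$ by one,

$$
r[\chi_r,a_\mu]=a_\mu\Theta_r,\qquad
r\mathcal L_N[\chi_r]=i(\Theta_rV^\dagger-V\Theta_r)+\sum_\mu\kappa_\mu n_\mu\Theta_r. \tag{S2}
$$

First apply Eq. (S1) to $\mathcal N_r=\min(\mathcal N,r)=r(1-\chi_r)$. By Eq. (S2),

$$
\frac{d}{dt}\omega_t(\mathcal N_r)\le2|\omega_t(V\Theta_r)|\le1+\omega_t(\Theta_rV^\dagger V\Theta_r)\le1+c\,\omega_t(\mathcal N_r).
$$

Integrating and letting $r\to\infty$ by monotone convergence gives $\omega_t(\mathcal N)\le e^{ct}\big(\omega_0(\mathcal N)+t\big)$.

Now let $X$ be one of the operators in the statement, and apply Eq. (S1) to the finite operator $X\chi_r$. By Eq. (1),

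$$
Y_r:=\mathcal L_N[X\chi_r]=\mathcal L_N[X]\chi_r+X\mathcal L_N[\chi_r]+\sum_\mu\kappa_\mu[a_\mu^\dagger,X][\chi_r,a_\mu].
$$

The operators $X$, $\mathcal L_N[X]$ and $[a_\mu^\dagger,X]$ have degree at most two in the bosons and change $\mathcal N$ by at most one. By Eq. (S2), the operators $\mathcal L_N[\chi_r]$ and $[\chi_r,a_\mu]$ also change $\mathcal N$ by at most one. Their blocks are uniformly bounded, and each block tends to zero as $r\to\infty$.

It follows that $\Pi_iY_r\Pi_j$ vanishes for $|i-j|>2$, has norm at most $c(1+j)$ uniformly in $r$, and converges to $\Pi_i\mathcal L_N[X]\Pi_j$. By Cauchy–Schwarz,

$$
|\omega_s(\Pi_iY_r\Pi_j)|\le c(1+j)\sqrt{\omega_s(\Pi_i)\,\omega_s(\Pi_j)} .
$$

Summed over $|i-j|\le2$, the right-hand side is at most a constant times $1+\omega_s(\mathcal N)$, which is bounded on $[0,t]$. The same bound holds with $X\chi_r$ in place of $Y_r$. Dominated convergence in $i$, $j$ and $s$ now gives Eq. (S1) for $X$. ∎

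The operators in Eq. (5) are linear combinations of those in the lemma, with continuously differentiable coefficients. Hence $\mathcal E_N$ is locally absolutely continuous whenever $\mathcal E_N(0)<\infty$, and Eq. (9) holds for almost every $t$. This suffices to integrate the differential inequalities in the main text.
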